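# A Short Proof of Bartlett's Lower Bound on the Vapnik-Chervonenkis Dimension of Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartlett proved that a two-layer threshold network with real inputs has Vapnik-Chervonenkis dimension at least $m+1$, where $m$ is the number of connections leaving the input units. The connectivity is arbitrary, and inputs may feed the output directly. We prove this by writing down $m+1$ integer points and a formula for the weights. Each connection has its own point, and the label of that point is set by giving the connection weight 1 or 2. The same construction gives the bound $m+1$ at every depth. We also include short proofs of Bartlett's theorems on completely connected networks with two layers and binary inputs, and with three layers and real inputs.

## 1 INTRODUCTION

The amount of data needed to train a classifier depends on how many labellings it can fit. In Valiant's model of learning from random examples [1], Blumer *et al.* [2] showed that the relevant measure is the following.

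**Definition 1** *A class $\mathcal F$ of $\{0,1\}$-valued functions* **shatters** *a finite set $S$ if every map $S\to\{0,1\}$ is the restriction of a member of $\mathcal F$. The* **VC-dimension** *$\mathrm{VCdim}(\mathcal F)$ is the supremum of the sizes of the shattered sets.*

For threshold networks with $W$ weights, Baum and Haussler [3] proved an upper bound of $O(W\log W)$. They also gave a lower bound of $\Omega(W)$ for completely connected two-layer networks (see also [4]), which Sakurai [5] improved by a logarithmic factor for a range of layer sizes. Anthony and Bartlett [6, Chapter 6] give a textbook account of the completely connected case.

Bartlett's main result [7, Theorem 12] removes every assumption on connectivity: any two-layer architecture with $m$ connections from its real inputs has VC-dimension at least $m+1$. His is the only earlier proof we know in this generality. It first develops a perturbation theory of defining sets and oblivious points. It then places hyperplanes tangent to a sphere, makes a separate construction for units with a single input, and fits an output hyperplane through prescribed edges of a cube. A further lemma, whose proof is sketched, adds the direct connections to the output. The easier method for completely connected networks, in which each unit cuts off its own cluster of points and the output takes an OR, does not suffice here. With one input, for example, an OR of any number of units defines a union of at most two rays.

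Our proof replaces all of these steps with one calculation. We put clusters of points along the diagonal of $\mathbb R^n$. Every coordinate increases along the diagonal, so the units can be made to switch on in order, whichever coordinates they read. Alternating output weights then compute the parity of the number that are on. The direct connections simply take the first place in this order.

Several ingredients are old. Units that switch on in order appear in the parallel-hyperplane construction of Nilsson [8] (see also [4, 9]), and alternating weights give the familiar depth-two threshold circuit for parity. Coordinate vectors are the standard shattered set for one unit. Mertens and Engel [10, Section 6.3] use a parity output to combine shattered sets of units with disjoint inputs. Gaining a last point by negating the output is Bartlett's idea [7, Corollary 7]. What we add is the diagonal placement, which makes these devices work for every connection pattern at once.

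Section 2 records the negation step. Section 3 proves the main theorem and then treats binary inputs. Section 4 deals with three or more layers. The main theorem needs only Lemma 2 and the proof of Theorem 3.

### 1.1 NOTATION

An **architecture** $A$ is a finite directed acyclic graph. Its $n$ sources are the **input units**, and its other vertices are **processing units**. It has one sink, a processing unit called the **output unit**. A processing unit applies $\mathcal H$ to an affine function of the values it receives, where $\mathcal H(z)=1$ for $z\ge0$ and $\mathcal H(z)=0$ for $z<0$. It **fires** if its value is 1. As in [7], $T_{\mathbb R}(A)$ and $T_{\mathbb B}(A)$ are the classes of functions on $\mathbb R^n$ and $\{0,1\}^n$ obtained at the output as the affine functions vary.

In a **two-layer** architecture, each non-output processing unit reads a nonempty set of input units and feeds only the output unit. The output unit may also read inputs.

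We write $\mathbf 1$ for the all-ones vector and $e_j$ for the $j$th coordinate vector.

## 2 NEGATION AND THE VC-DIMENSION

**Lemma 2** *Let $S$ be a finite set of inputs, let $q\notin S$ be another input, and let $b\in\{0,1\}$. If $A$ can realize every labelling of $S$ while giving $q$ the label $b$, then it shatters $S\cup\{q\}$.*

**Proof** To obtain a labelling that gives $q$ the label $1-b$, first realize its complement. Then replace the output $\mathcal H(z)$ by $\mathcal H(-z-\delta)$. For small $\delta>0$, this reverses all of the finitely many labels. $\square$

## 3 TWO LAYER NETWORKS

**Theorem 3** ([7, Theorem 12]) *Every two-layer architecture $A$ with $m$ connections leaving its input units satisfies*
$$\mathrm{VCdim}(T_{\mathbb R}(A))\ge m+1.$$

**Proof** Let $I_1,\dots,I_k$ be the sets of inputs read by the first-layer units. Let $I_0$, which may be empty, be the set of inputs read by the output unit. Take the points
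$$p_{ij}=2i\,\mathbf 1-e_j\quad(0\le i\le k,\ j\in I_i),\qquad q=2k\,\mathbf 1 .$$
These $m+1$ points are distinct, since $q$ has no odd coordinate and the single odd coordinate of $p_{ij}$ determines $i$ and $j$.

Given a label for each $p_{ij}$, choose $w_{ij}\in\{1,2\}$ so that this label is $(i+w_{ij})\bmod 2$. Define
$$g_l(x)=1+\sum_{j\in I_l}w_{lj}(x_j-2l)\qquad(0\le l\le k),$$
$$F(x)=\mathcal H\Big(g_0(x)+M\sum_{l=1}^k(-1)^l\,\mathcal H(g_l(x))\Big),$$
where $M=4kn+2$ exceeds every $g_l$ at our points. Since $g_l$ uses only the inputs in $I_l$, we have $F\in T_{\mathbb R}(A)$.

Every coordinate of $p_{ij}$ is $2i-1$ or $2i$, and $I_l$ is nonempty for $l\ge1$. Hence
$$g_l(p_{ij})\ge1\ \ (l<i),\qquad g_i(p_{ij})=1-w_{ij},\qquad g_l(p_{ij})\le-1\ \ (l>i).$$
Also $g_l(q)\ge1$ for all $l$. So at each of our points,
$$\big(\mathcal H(g_0),\dots,\mathcal H(g_k)\big)=(\underbrace{1,\dots,1}_{c},0,\dots,0),\qquad
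c=\begin{cases}i+2-w_{ij}&\text{at }p_{ij},\\ k+1&\text{at }q.\end{cases}\tag{1}$$

If $c=0$, then $F=\mathcal H(g_0)=0$. Otherwise $0\le g_0<M$, and the sum in $F$ is $0$ for odd $c$ and $-1$ for even $c$. In all cases $F=c\bmod2$. Thus every $p_{ij}$ gets its prescribed label, and $F(q)$ does not depend on the labels. Lemma 2 completes the proof. $\square$

The network has $W=m+2k+1\le3m+1$ weights and thresholds, so its VC-dimension exceeds $W/3$.

For binary inputs we keep Bartlett's choice of points, but again use weights 1 and 2 in place of perturbations. Two vertices of $\{0,1\}^d$ are **neighbours** if they differ in one bit. A **3-packing** is a set of vertices at pairwise Hamming distance at least 3. Let $V(d)=d^2/2+d/2+1$, the size of a Hamming ball of radius 2. Both parts of the next lemma are standard.

**Lemma 4** (a) *Every $Y\subseteq\{0,1\}^d$ with $0\in Y$ contains a 3-packing $P$ with $0\in P$ and $|P|\ge|Y|/V(d)$.*

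(b) *If $B$ is a set of neighbours of $t\in\{0,1\}^d$, some threshold unit fires on $B\cup\{t\}$ and on no other vertex.*

**Proof** (a) Extend $\{0\}$ to a maximal 3-packing in $Y$. The balls of radius 2 about its members cover $Y$.

(b) Use $\mathcal H(1-\sum_jw_j|y_j-t_j|)$, where $w_j=1$ if flipping bit $j$ of $t$ gives a member of $B$, and $w_j=2$ otherwise. On the cube, $|y_j-t_j|$ is affine in $y$. $\square$

**Theorem 5** ([7, Theorem 8]) *The completely connected two-layer architecture $A$ with $n$ inputs and $k$ first-layer units satisfies*
$$\mathrm{VCdim}(T_{\mathbb B}(A))\ge n\min\big(k,\,2^n/V(n)\big)+1.$$

**Proof** Apply Lemma 4(a) to the whole cube, and keep $\min(k,|P|)$ members of $P$ as centres. Their sets of $n$ neighbours are disjoint and contain no centre. Give each centre the unit of Lemma 4(b), with $B$ its neighbours labelled 1, and let the output be the OR of these units. This realizes any labelling of the neighbours and labels every centre 1. Apply Lemma 2 with a centre as $q$. $\square$

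## 4 THREE LAYER AND DEEPER NETWORKS

The alternating sum in Theorem 3 can be accumulated along a tree, so the restriction to two layers is unnecessary.

**Theorem 6** *Every architecture $A$, of any depth, with $m$ connections leaving its input units satisfies $\mathrm{VCdim}(T_{\mathbb R}(A))\ge m+1$.*

**Proof** Keep one outgoing connection of each non-output processing unit, and give its other outgoing connections weight 0. The processing units now form a tree rooted at the output. Traverse it depth first, visiting each unit before its children, and assign the numbers $0,\dots,k$ in turn to the units that read at least one input. Let $I_l$ be the set of inputs read by unit $l$. Define $p_{ij}$, $q$, $g_l$ and $M$ as in Theorem 3, so that (1) holds. We work only at these $m+1$ points.

Write $h_l=\mathcal H(g_l)$. For an interval $J=[a,b]$ of indices, put $s_J=h_a-h_{a+1}+\dots\pm h_b$, and put $s_\emptyset=0$. By (1), $s_J\in\{0,1\}$. The numbers in the subtree of a unit $u$ form a possibly empty interval $J$. We show, from the leaves upward, that $u$ can compute $s_J$.

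Let $J'$ be $J$ without the number of $u$, if it has one. The children's intervals partition $J'$, so $s_{J'}$ is a sum of the children's outputs with signs $\pm1$. If $u$ has no number, it computes $\mathcal H(s_{J'}-1)=s_J$. If it has number $a$, it computes
$$\mathcal H(g_a-Ms_{J'})=h_a-s_{J'}=s_J.$$
The first equality holds because $g_a<M$, and because $s_{J'}=1$ forces $h_a=1$ by (1).

The output is therefore $s_{[0,k]}=c\bmod 2$, and we finish as in Theorem 3. $\square$

With three completely connected layers, the second layer contributes further points. The next proof follows Bartlett's plan, including his use of packings and of intervals of ones. We describe the first layer by sign changes of polynomials (the classical cyclic arrangement). This removes the induction on line arrangements and the appeal to a cell-counting theorem.

**Theorem 7** ([7, Theorem 13]) *Let $A$ be the completely connected three-layer architecture with $n$ inputs, $k$ first-layer units and $r$ second-layer units. Put $N=\sum_{i=0}^n\binom ki$.*

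(a) *For all positive $n,k,r$,*
$$\mathrm{VCdim}(T_{\mathbb R}(A))\ge nk+\min(n,k)\big[\min\big(r,N/V(k)\big)-1\big]+1.$$

(b) *If $n\ge2$ and $r\le k$,*
$$\mathrm{VCdim}(T_{\mathbb R}(A))\ge nk+k(r-1)/2+1.$$

Since $N=2^k$ when $n\ge k$, part (a) contains both cases (a) and (c) of Bartlett's statement.

**Proof** If $n=1$, then $N\le V(k)$ and Theorem 6 gives (a). Assume $n\ge2$.

For $y\in\{0,1\}^k$, set $y_0=0$ and $C(y)=\{1\le i\le k:y_i\ne y_{i-1}\}$. The set $Y=\{y:|C(y)|\le n\}$ has $N$ elements. It contains $0$ and the indicator of every interval, including each $e_i$. Define
$$\phi_i(x)=-1+x_1i+x_2i^2+\dots+x_ni^n\qquad(1\le i\le k).$$
For $y\in Y$, let $x^y$ list the coefficients of $t,\dots,t^n$ in
$$-\prod_{c\in C(y)}\Big(1-\frac{t}{c-1/2}\Big).$$
At $t=i$ the number of negative factors has the parity of $y_i$. So $\phi_i(x^y)$ is positive if $y_i=1$ and negative if $y_i=0$.

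On the segment from $x^0$ to $x^{e_i}$, the function $\phi_i$ changes sign while the others stay negative. We can therefore choose a set $S_i$ of $n$ affinely independent points at which $\phi_i=0$ and every other $\phi_l$ is negative. Given labels on $S_i$, take an affine function $\psi_i$ equal to $-1$ at the points labelled 1 and to $+1$ at those labelled 0. Let first-layer unit $i$ compute $\mathcal H(\phi_i+\epsilon\psi_i)$. For small $\epsilon>0$, the first layer sends each $x^y$ to $y$. It sends a point of $S_i$ to $0$ if its label is 1, and to $e_i$ otherwise.

Put $E=\{0,e_1,\dots,e_k\}$. Call $Z\subseteq Y\setminus E$ *free* if, for every $Z'\subseteq Z$, some OR of at most $r-1$ threshold units equals 1 on $Z'$ and 0 on the rest of $Z\cup E$. Use these units in the second layer, together with a unit that fires only on $0$, and let the output be their OR. This labels $\bigcup_iS_i\cup\{x^y:y\in Z\}$ as we please and labels $x^0$ with 1. By Lemma 2, every free set $Z$ gives
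$$\mathrm{VCdim}(T_{\mathbb R}(A))\ge nk+|Z|+1.\tag{2}$$

(a) Apply Lemma 4(a) to $Y$, and keep $\min(r,|P|)-1$ nonzero members of $P$ as centres. Let $Z$ consist of their neighbours in $Y$. The centres are at distance at least 3 from each other and from $0$, so Lemma 4(b) shows that $Z$ is free.

By (2), it remains to check that every $y\in Y$ has at least $\min(n,k)$ neighbours in $Y$. Flipping bit $i$ toggles the membership in $C(y)$ of $i$ and, if $i<k$, of $i+1$. If $|C(y)|\le n-2$, all $k$ flips stay in $Y$. A flip at $i\in C(y)$ always stays in $Y$, which settles the cases $|C(y)|=n$ and $|C(y)|=k$. In the remaining case $|C(y)|=n-1<k$. The flip at the largest $i\notin C(y)$ then supplies an $n$th neighbour, since it increases $|C(y)|$ by at most one.

(b) Let $Z$ consist of the indicators of the intervals $[a,b]$ with $1\le a<r$ and $a<b\le k$. Then
$$|Z|=\sum_{a=1}^{r-1}(k-a)=(r-1)(k-r/2)\ge k(r-1)/2.$$
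Fix $Z'\subseteq Z$ and $a<r$. For $a\le b\le k$, let $f_b$ be 1 if the indicator of $[a,b]$ lies in $Z'$, and 0 otherwise. In particular $f_a=0$. Take the unit that fires when
$$(y_a-y_{a-1})+\sum_{l=a+1}^k(f_l-f_{l-1})\,y_l\ge2.$$
When $y$ is $0$ or the indicator of an interval, the sum telescopes and is at most 1. So the unit can fire only if the interval starts at $a$. On $[a,b]$ the left side is $1+f_b$, so it fires exactly when $f_b=1$. These $r-1$ units show that $Z$ is free, and (2) gives the bound. $\square$

## 5 CONCLUSIONS

Bartlett's bound for arbitrary two-layer architectures follows from evaluating one explicit network at the points $2i\,\mathbf 1-e_j$. The proof needs no general position or perturbation of hyperplanes, and it has no separate cases for single-input units or direct connections. All its weights and thresholds can be taken to be integers of magnitude $O(kn)$, since $\delta=1$ serves in Lemma 2 when $z$ is an integer.

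As a function of $m$ alone, the bound is exact. Take one input, $m$ first-layer units and no direct connection. The output changes value at most $m$ times along the line, so no $m+2$ points can be labelled alternately. Larger lower bounds, such as Theorem 7 or that of [5], must use more information about the architecture.
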